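\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A one-pole proof of uniqueness for nonnegative matrix factorization over rational functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonnegative matrix factorization using rational functions (R-NMF) describes data as mixtures of a few sampled rational signals. Hautecoeur, De Lathauwer, Gillis and Glineur showed that an exact R-NMF is essentially unique when there are enough samples and every group of at least two signals has enough unique poles. Their proof uses three lemmas, and goes through a lower bound on the degree of the denominator of a mixture. We give a proof of a few lines that needs neither this bound nor any lemma: it examines one residual at one pole, chosen by the pigeonhole principle. The theorem is obtained in full, with shared and multiple poles and the same number of samples. Moreover, the argument works under a strictly weaker condition on the poles.
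\end{abstract}

\begin{IEEEkeywords}
nonnegative matrix factorization, rational functions, essential uniqueness, poles, blind source separation
\end{IEEEkeywords}

\section{Introduction}
Many datasets consist of mixtures of a small number of unknown sources. Nonnegative Matrix Factorization (NMF) looks for these sources by writing the data matrix as $Y=AX^\top$, with the sources in the columns of $A\geq 0$ and the mixing weights in $X\geq 0$~\cite{lee}. One can only hope to recover the true sources if $Y$ determines them, and nonnegativity alone often does not ensure this; see~\cite[Chap.~4]{gillis}.

When the sources are sampled signals, a model for the signals can remove the ambiguity. Rational functions were used for this purpose by Debals, Van Barel and De Lathauwer~\cite{debals}, and were combined with nonnegativity in~\cite{eusipco}. The exact version of the resulting model, R-NMF, is described in Section~\ref{sec:model}. Hautecoeur, De Lathauwer, Gillis and Glineur proved that it is essentially unique under a condition that allows the sources to share poles~\cite[Theorem~1]{hdgg}.

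In Section~\ref{sec:unique}, we give a simpler proof of their theorem. The original proof shows that all the unique poles survive in a mixture. We start instead from the function that is supposed to match the mixture. It has too few poles, so it misses one of the unique poles, and this single pole yields the contradiction. The two proofs are compared in Section~\ref{sec:compare}, where we indicate which steps are inherited from~\cite{hdgg} and which ones disappear.

\section{Exact NMF using rational functions}
\label{sec:model}
Fix distinct real points $\bm\tau=(\tau_1,\dots,\tau_m)$ and integers $d_1,d_2\geq 0$. Let $\mathcal{F}$ be the set of real rational functions $f=h/g$, written in lowest terms, such that $\deg h\leq d_1$, $\deg g\leq d_2$, and $g(\tau_i)\neq 0$ for all $i$. The vector of samples of $f$ is denoted by $f(\bm\tau)\in\mathbb{R}^m$.

\begin{definition}
\label{def:fact}
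A \textbf{rational factorization} of $Y\in\mathbb{R}^{m\times n}$ of size $r$ is an equality $Y=AX^\top$ with $A\in\mathbb{R}^{m\times r}$ and $X\in\mathbb{R}^{n\times r}$, in which each column of $A$ equals $f(\bm\tau)$ for some $f\in\mathcal{F}$. It is \textbf{essentially unique} if every rational factorization $Y=A'X'^\top$ of size $r$ satisfies $A'=AQ$ and $X'^\top=Q^{-1}X^\top$ for a scaled permutation matrix $Q$, that is, a permutation matrix times an invertible diagonal matrix.
\end{definition}

An exact R-NMF in the sense of~\cite{hdgg} is a rational factorization in which $X$ is nonnegative, and the functions have degree $(d_1,d_2)$ and are nonnegative on $T=[\min_i\tau_i,\max_i\tau_i]$. These constraints only remove competing factorizations. Uniqueness in the sense of Definition~\ref{def:fact} therefore implies uniqueness as an exact R-NMF.

\section{Uniqueness}
\label{sec:unique}
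Several uniqueness results are known for models of this kind. The conditions of~\cite{debals}, as summarized in~\cite{hdgg}, require the poles of all the sources to be distinct, and $m>2r(d_1+d_2)$. Domanov and De Lathauwer~\cite{domanov} treat generic rational sources using algebraic geometry, which does not decide whether a given factorization is unique. Common poles are allowed in~\cite{govindarajan}, for the different model of sums of exponentials. For Theorem~\ref{thm:unique} below, the only earlier proof we know of is that of~\cite{hdgg}.

As in~\cite{hdgg}, a pole of order $\mu$ counts as $\mu$ poles. We number these copies $0,\dots,\mu-1$, so that the set of poles of $f$ is
\begin{equation}
\label{eq:poles}
\mathcal{P}(f)=\big\{(p,k):\ (t-p)^kf(t)\text{ is unbounded near }p\big\},
\end{equation}
where $p\in\mathbb{C}$ and $k\in\{0,1,2,\dots\}$. For $f=h/g\in\mathcal{F}$, this set has $\deg g\leq d_2$ elements. Given functions $A_1,\dots,A_r$ and a set of indices $J$, a \emph{unique pole} of $J$ is a pair that lies in $\mathcal{P}(A_j)$ for exactly one $j\in J$. For instance, if two functions have a triple and a double pole at $p$, they share $(p,0)$ and $(p,1)$, and $(p,2)$ is unique. This is the convention of~\cite{hdgg}.

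\begin{theorem}[{\cite[Theorem~1]{hdgg}}]
\label{thm:unique}
Let $A_1,\dots,A_r\in\mathcal{F}$, and let $A=[A_1(\bm\tau)\ \cdots\ A_r(\bm\tau)]$ and $X\in\mathbb{R}^{n\times r}$ both have rank $r$. If $m>d_1+rd_2$, and if every $J\subseteq\{1,\dots,r\}$ with $|J|\geq 2$ has at least $d_2+1$ unique poles, then the factorization $Y=AX^\top$ is essentially unique.
\end{theorem}

\begin{proof}
Let $Y=A'X'^\top$ be a rational factorization of size $r$. As $Y$ has rank $r$, the columns of $A$ and those of $A'$ are two bases of its column space. Any column $f(\bm\tau)$ of $A'$, with $f\in\mathcal{F}$, thus gives a residual
\begin{equation}
\label{eq:res}
e=f-\sum_{j\in J}\beta_jA_j,\qquad \text{all }\beta_j\neq 0,
\end{equation}
that vanishes on $\bm\tau$.

Suppose that $|J|\geq 2$. Since $|\mathcal{P}(f)|\leq d_2$, some unique pole $(p,k)$ of $J$ is not in $\mathcal{P}(f)$. By~\eqref{eq:poles}, exactly one term of $(t-p)^ke(t)$ is unbounded near $p$, so $e\neq 0$. Multiplying $e$ by the $|J|+1$ denominators of its terms then gives a nonzero polynomial with $m$ roots and degree at most $d_1+|J|d_2<m$, which is impossible.

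Each column of $A'$ is therefore a multiple of a column of $A$. Both families being bases, $A'=AQ$ for a scaled permutation matrix $Q$. Cancelling $A$ in $AQX'^\top=AX^\top$ gives $X'^\top=Q^{-1}X^\top$.
\end{proof}

Since only one pole is needed, the hypothesis can be relaxed. Call $p\in\mathbb{C}$ \emph{dominant} for $J$ if one function $A_j$, $j\in J$, has a pole at $p$ of order strictly larger than that of all the others in $J$ (the order is $0$ where there is no pole). Call this largest order the \emph{weight} of $p$.

\begin{corollary}
\label{cor:weight}
Theorem~\ref{thm:unique} remains true if its condition on unique poles is replaced by the following one: for every $J$ with $|J|\geq 2$, the weights of the dominant points add up to at least $d_2+1$.
\end{corollary}

\begin{proof}
The orders of the poles of $f$ add up to at most $d_2$. Hence, at some dominant point $p$ of weight $\mu$, the order of $f$ is less than $\mu$. Then $(p,\mu-1)$ is a unique pole of $J$ outside $\mathcal{P}(f)$, and the rest of the proof is unchanged.
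\end{proof}

Note that the number of unique poles located at $p$ is the largest order minus the second largest, so the condition of Theorem~\ref{thm:unique} implies that of Corollary~\ref{cor:weight}. The converse fails: for $(d_1,d_2)=(0,3)$, the functions $\frac{1}{t^2(t+1)}$ and $\frac{1}{t(t+1)^2}$ have only two unique poles, while their weights add up to four.

\section{Comparison of the proofs}
\label{sec:compare}
In this section, we first set the proof above against the original one, and then discuss the remaining assumptions. The comparison and the numbering refer to the arXiv version of~\cite{hdgg}.

\subsection{Steps of the two proofs}
The proof of~\cite{hdgg} is already elementary. Its Lemma~1 gives $A'=AQ$ with $Q$ invertible. Its Lemma~3 counts roots to turn an equality of samples into an equality of functions. Its Lemma~2 bounds from below the degree of the denominator of a mixture. To obtain this bound, each source is factored into its zeros and poles, the mixture is written over the least common denominator, and the resulting numerator is shown not to vanish at any unique pole.

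We keep the change of basis and the root count, and both are due to~\cite{hdgg} in this setting. The same reduction to a single vector of the span appears in dictionary learning~\cite[Section~4]{spielman}. The fact that a sum with one dominating term is nonzero is classical: it is the strict triangle inequality for valuations~\cite[Section~1.1]{stichtenoth}, and it also underlies Lemma~2 of~\cite{hdgg}.

What disappears is the degree bound, along with the computation that proves it. Once the competitor $f$ is one of the terms of~\eqref{eq:res}, there is no need to know which factors of a fraction cancel. It suffices to know that a sum is not zero, and with the labels~\eqref{eq:poles} this is immediate, for simple and multiple poles alike. Table~\ref{tab:compare} lists the differences.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Proof of~\cite{hdgg} & Section~\ref{sec:unique}\\
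\hline
Auxiliary lemmas & 3 & 0\\
Unique poles examined in a mixture & all & 1\\
Common denominators formed & 2 & 1\\
Numerators of sums written out & 2 & 0\\
Zeros of the sources tracked & yes & no\\
\hline
\end{tabular}
\vspace*{0.2cm}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:unique}.}
\label{tab:compare}
\end{table}

\subsection{Discussion}
The assumption on the rank of $A$ is redundant, provided that no $A_j$ is the zero function. Indeed, the second paragraph of the proof, applied to $f=0$, excludes any linear relation involving two or more columns, and no column is zero because $m>d_1$.

On the other hand, the root count cannot be improved in general. For all $r\geq 2$ and $d_1\geq d_2\geq 1$, the theorem becomes false for $m=d_1+rd_2$, whatever the sampling points and even with the constraints of R-NMF. An example is given in the Appendix; it plays no role in the proof of Theorem~\ref{thm:unique}.

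\section{Conclusion}
We gave a short and self-contained proof of the uniqueness theorem of~\cite{hdgg}. A function of the model misses a unique pole of any mixture of two or more sources. Their difference is thus nonzero, and its degree is too small for it to vanish at all the samples. The same argument allows a dominant pole to be counted with its full order, which weakens the condition on the sources.

\appendix[Non-uniqueness with one sample fewer]
Let $r\geq 2$, $d_1\geq d_2\geq 1$ and $m=d_1+rd_2$. Choose distinct real numbers $c_0,\dots,c_r$ to the left of $T$, and set $g_j=(t-c_j)^{d_2}$. Expand in partial fractions
\begin{equation}
\label{eq:pf}
\frac{\prod_{i=1}^m(t-\tau_i)}{g_0\cdots g_r}=q+\sum_{j=0}^r\frac{u_j}{g_j},
\end{equation}
where $\deg q=d_1-d_2$ and $\deg u_j<d_2$. We have $u_j(c_j)\neq 0$, as the left-hand side has a pole of order $d_2$ at $c_j$. With $s=C(t-c_0)^{d_1-d_2}$, define
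\[
A_j=s+\frac{u_j}{g_j}\quad(1\leq j\leq r),\qquad f=rs-q-\frac{u_0}{g_0}.
\]
For a large enough constant $C$, these functions are positive on $T$ and have degree exactly $(d_1,d_2)$. Every $J$ with $|J|\geq 2$ has $|J|d_2\geq d_2+1$ unique poles. A nontrivial combination of the $A_j$ has a pole, so its numerator is nonzero, and this numerator has degree at most $d_1+(r-1)d_2<m$. Hence $A$ has rank $r$.

The function $\sum_{j=1}^rA_j-f$ equals~\eqref{eq:pf}, so it vanishes on $\bm\tau$. Let $X^\top$ be the $r\times r$ identity matrix $I_r$ with its first column replaced by ones. It is nonnegative and invertible, and
\[
AX^\top=[f(\bm\tau)\ A_2(\bm\tau)\ \cdots\ A_r(\bm\tau)]\,I_r .
\]
Both sides are exact R-NMFs, but $f(\bm\tau)=\sum_{j=1}^rA_j(\bm\tau)$ is not a multiple of a column of $A$.

\end{document}
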